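# A Short Proof of Convergence for the Actor-Critic Contextual Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health interventions can be personalized by learning a stochastic treatment policy while it is in use. Lei, Lu, Tewari and Murphy proposed an actor-critic contextual bandit algorithm for this task. They bounded the number of decision points it needs to come close to the optimal regularized average reward, allowing several optimal policies and singular reward feature matrices. We give a short, self-contained proof of their theorem. After one change of coordinates, it uses one elementary martingale inequality and the first-order conditions of the actor and the critic. The proof gives explicit constants and reduces the factor $\log^2(1/\delta)$ to $\log(1/\delta)$. Consistency and asymptotic normality of both estimators follow by brief arguments.

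## 1 Introduction

A phone or wearable device can decide, several times a day, whether to offer its user a treatment. In a Just-In-Time Adaptive Intervention (JITAI), these decisions follow a *policy* that maps the user's current context to a treatment probability. Lei et al. (2017) cast the learning of such a policy as a contextual bandit problem. In their algorithm a critic fits a linear reward model by ridge regression, and an actor chooses the logistic policy with the highest estimated regularized reward. Their Theorem 1 is a finite-sample guarantee for this policy, and their results on regret, consistency and asymptotic normality rest on it.

The difficulty is that the critic learns from actions chosen by the actor, while the reward parameter need not be identifiable. The original proof splits the error into seven terms. For each action it diagonalizes a random design matrix, bounds its smallest positive eigenvalue, and separately shows that it has the correct rank. It uses the matrix Chernoff, Azuma and Hoeffding inequalities, as well as scalar and vector inequalities. Later analyses concern other algorithms. Chen et al. (2021) treat least squares under $\varepsilon$-greedy sampling. Kim et al. (2022) treat a modified actor-critic algorithm with a nonrandom penalty, a unique optimum and a positive definite feature matrix.

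The contribution of this article is a simpler proof in the original generality. We standardize the reward features of both actions by the *sum* of their second moment matrices. The standardized features remain bounded however badly this sum is conditioned. Moreover, under any policy that gives each action probability at least $q$, their second moment matrix is at least $qI$. No rank or eigenspace of a random matrix then has to be tracked.

We keep the overall plan of Lei et al. (2017): the penalty forces exploration during the second half of the sample, and a net controls the empirical objective. Standardizing covariates is familiar from random design regression (Hsu et al., 2014). The martingale inequality is a case of Theorem 3.1 of Pinelis (1994), and we include a proof by his hyperbolic cosine method; see also Juditsky and Nemirovski (2008). For asymptotic normality we use the martingale central limit theorem, as Lei et al. do, and a Taylor expansion of the estimating equation, as Kim et al. do.

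Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results and compares them with the original statements, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 The Contextual Bandit Problem

At decision point $t$ the learner sees a context $S_t$, chooses $A_t\in\{0,1\}$ and receives a reward $R_t$. We write $\mathbb E_{t-1}$ for expectation given the history before $S_t$ is seen. Assumptions and theorems are numbered as in Lei et al. (2017).

**Assumption 1 (i.i.d. contexts).** Each $S_t$ is independent of the preceding history and is distributed as a fixed random context $S$.

**Assumption 2 (Linear expected reward).** For a feature $f(s,a)\in\mathbb R^k$ and an unknown $\mu^*$,
$$R_t=f(S_t,A_t)^T\mu^*+\xi_t .$$
The errors are i.i.d. with mean zero and finite variance, and $\xi_t$ is independent of everything observed before $R_t$.

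We call the errors *$\sigma$-sub-Gaussian* if $\mathbb E e^{u\xi_t}\le e^{u^2\sigma^2/2}$ for all real $u$.

### 2.1 The Regularized Objective

Let $h(u)=1/(1+e^{-u})$ and let $g(s)\in\mathbb R^p$ be a policy feature. The policy with parameter $\theta$ is $\pi_\theta(s,1)=h(g(s)^T\theta)=1-\pi_\theta(s,0)$. For a fixed $\lambda>0$, put
$$
j(\theta,\mu,s)=\sum_a f(s,a)^T\mu\,\pi_\theta(s,a)-\lambda\,(g(s)^T\theta)^2,
\qquad J(\theta,\mu)=\mathbb E\, j(\theta,\mu,S).
$$
The *regularized average reward* is $J(\theta)=J(\theta,\mu^*)$, and $\theta^*$ denotes any maximizer of it.

## 3 Estimating the Policy: the Actor-Critic Algorithm

Write $f_\tau=f(S_\tau,A_\tau)$ and $g_\tau=g(S_\tau)$.

**Algorithm 1 (Lei et al., 2017).** Fix $\zeta>0$ and $\hat\theta_0$. For $t=1,2,\dots$, observe $S_t$, draw $A_t$ from $\pi_{\hat\theta_{t-1}}(S_t,\cdot)$, observe $R_t$, and make two updates.

**The critic** computes
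$$
B_t=\zeta I+\sum_{\tau\le t}f_\tau f_\tau^T,\qquad \hat\mu_t=B_t^{-1}\sum_{\tau\le t}f_\tau R_\tau ,
$$
and lets $\hat r_t(s,a)$ be $f(s,a)^T\hat\mu_t$ clipped to $[-2,2]$.

**The actor** lets $\hat\theta_t$ be a measurably chosen maximizer of
$$
\hat J_t(\theta)=\frac1t\sum_{\tau\le t}\Big[\sum_a \hat r_t(S_\tau,a)\,\pi_\theta(S_\tau,a)-\lambda\,(g_\tau^T\theta)^2\Big].
$$

A maximizer exists because $\hat J_t$ depends only on the projection of $\theta$ onto the span of the $g_\tau$, and tends to $-\infty$ at infinity in that span.

## 4 Convergence and Regret Analysis

### 4.1 Convergence of the Regularized Average Reward

Norms are Euclidean for vectors and Frobenius for matrices.

**Assumption 3 (Boundedness).** $\|f(s,a)\|$, $\|g(s)\|$ and $\|\mu^*\|$ are at most $1$.

**Assumption 4 (Policy features).** $G=\mathbb E[g(S)g(S)^T]\succeq\lambda_pI$ with $\lambda_p>0$.

**Assumption 5 (Reward features).** The matrices $\Sigma_a=\mathbb E[f(S,a)f(S,a)^T]$, $a=0,1$, are nonzero.

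These assumptions give $\lambda_p\le1$. They also make $J$ continuous with $J(\theta)\to-\infty$ as $\|\theta\|\to\infty$, so $\theta^*$ exists. The remaining notation is as follows.

| Notation | Description |
|---|---|
| $\gamma$ | smallest of the positive eigenvalues of $\Sigma_0$ and of $\Sigma_1$ |
| $\Sigma,\ \kappa$ | $\Sigma_0+\Sigma_1$ and its smallest positive eigenvalue |
| $\rho,\ \Theta$ | $\sqrt{2/(\lambda\lambda_p)}$ and the closed ball of radius $\rho$ about $0$ in $\mathbb R^p$ |
| $q$ | $1/(1+e^{\rho})$, which is $\tilde p_0$ in Lei et al. (2017) |

**Theorem 1 (Convergence of $J(\hat\theta_t)$ to $J(\theta^*)$).** *Suppose Assumptions 1–5 hold with $\sigma$-sub-Gaussian errors. For $\epsilon,\delta\in(0,1)$, put $K=1+(2\rho+16/\lambda_p)/\epsilon$ and $\omega=\min\{1/\epsilon,\sqrt{\gamma/\kappa}\}$. If*
$$
t\ \ge\ 2304\,\max\Big\{\frac{p}{\epsilon^2\lambda_p^2},\ \frac{\sigma^2}{\epsilon^2q^2\gamma^2},\ \frac1{q^2\gamma^2},\ \frac{\omega\,\zeta}{\epsilon q\gamma}\Big\}\log\frac{8K}{\delta},
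\tag{1}
$$
*then with probability at least $1-\delta$,*
$$0\le J(\theta^*)-J(\hat\theta_t)\le5\epsilon .$$
*If the errors are only assumed to have variance $\sigma^2$, the conclusion holds when, in addition to (1), $t\ge256\sigma^2/(\delta\epsilon^2q^2\gamma^2)$.*

The original theorem asserts this conclusion for sufficiently small $\epsilon$. Its sample size is the maximum in (1) without $\omega$, times $\log^2(1/\delta)$ and unspecified logarithmic factors. To recover it, note that for $\epsilon\le q\sqrt{\gamma\kappa}/\zeta$,
$$
\frac{\omega\zeta}{\epsilon q\gamma}\le\frac{\zeta}{\epsilon q\sqrt{\gamma\kappa}}\le\frac1{\epsilon^2}\le\frac p{\epsilon^2\lambda_p^2}.
$$
For such $\epsilon$ the fourth entry of (1) can therefore be deleted altogether.

Theorem 1 also bounds the regularized regret $\mathrm{Reg}_J(T)=\sum_{t\le T}[J(\theta^*)-J(\hat\theta_t)]$, for which Lei et al. (2017) state the rate $\tilde O(T^{2/3})$.

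**Corollary 1.** *Under Assumptions 1–5 with sub-Gaussian errors, for each $\delta>0$ there is a constant $C$, depending on $\delta$ and the problem, such that with probability at least $1-\delta$, $\mathrm{Reg}_J(T)\le C\sqrt{T\log T}$ for all $T\ge2$.*

### 4.2 Asymptotic Behavior of the Critic and the Actor

Here the errors need only have finite variance $\sigma^2$. Subscripts on $j$ and $J$ denote derivatives, and $J_{\theta\theta}$ and $J_{\theta\mu}$ are evaluated at $(\theta^*,\mu^*)$.

**Assumption 6 (Uniqueness and invertibility).** The maximizer $\theta^*$ is unique and $J_{\theta\theta}$ is invertible.

**Assumption 7 (Identifiable reward).** With $M(\theta)=\sum_a\mathbb E[\pi_\theta(S,a)f(S,a)f(S,a)^T]$, the matrix $M=M(\theta^*)$ is positive definite.

**Theorem 2 (The critic).** *Under Assumptions 1–7, $\hat\mu_t\to\mu^*$ in probability and*
$$\sqrt t(\hat\mu_t-\mu^*)\Rightarrow N(0,\sigma^2M^{-1}).$$
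*The plug-in covariance estimate $\hat\sigma_t^2(B_t/t)^{-1}$, where $\hat\sigma_t^2$ is the mean squared residual, is consistent.*

**Theorem 3 (The actor).** *Under Assumptions 1–7, $\hat\theta_t\to\theta^*$ in probability and*
$$
\sqrt t(\hat\theta_t-\theta^*)\Rightarrow N\big(0,J_{\theta\theta}^{-1}V^*J_{\theta\theta}^{-1}\big),\qquad V^*=\sigma^2J_{\theta\mu}M^{-1}J_{\theta\mu}^T+\Omega ,
$$
*where $\Omega=\mathbb E[\psi(S)\psi(S)^T]$ and $\psi(s)=j_\theta(\theta^*,\mu^*,s)$.*

Three points matter when comparing these statements with the originals.

First, Lei et al. describe $\sigma^2$ as a sub-Gaussian parameter in their notation table and as a variance in their Assumption 2. Theorem 1 treats both cases. Example 1 in Section E shows that a variance bound alone cannot give polylogarithmic dependence on $1/\delta$.

Second, our threshold for "sufficiently small $\epsilon$" involves $\zeta$ and $\kappa$. Example 2 shows that the original bound is false if the threshold must be independent of both. The original proof does not display this dependence because it bounds the operator norm of a nonsymmetric matrix, a projection times $tB_t^{-1}$, by its largest eigenvalue.

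Lastly, the printed statement of their Theorem 3 has $M$ in place of $M^{-1}$ in $V^*$. This is a misprint, since their proof arrives at the formula above.

## 5 Conclusion

The convergence of Algorithm 1 follows from two first-order conditions. The actor's condition keeps the policy stochastic whatever the critic reports. In jointly standardized coordinates, the critic's condition turns this exploration into accurate predictions for both actions.

Two limitations of the original analysis remain. The exploration probability $q$ is exponentially small in $(\lambda\lambda_p)^{-1/2}$, and actions are not allowed to affect later contexts.

# Supplementary Material

## A Proof of Theorem 1

**Lemma 1 (after Pinelis, 1994).** *Let $D_1,\dots,D_t$ be martingale differences in a Euclidean space with $\mathbb E_{\tau-1}\exp(\|D_\tau\|^2/b^2)\le e$, as holds when $\|D_\tau\|\le b$. If $u,L>0$ and $t\ge L\max\{1,4b^2/u^2\}$, then*
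$$
P\Big(\Big\|\frac1t\sum_{\tau\le t}D_\tau\Big\|>u\Big)\le2e^{-L}.
$$

*Proof.* Let $\beta=\sqrt{L/t}\,/b$, so that $\beta b\le1$ and $\beta tu\ge2L$. For vectors $y$ and $D$, put $\alpha=\beta\|y\|$ and $c=\beta\|D\|$. Let $w$ be the cosine of the angle between them, with $w=0$ if either vanishes. Then
$$\beta^2\|y+D\|^2=\tfrac{1+w}2(\alpha+c)^2+\tfrac{1-w}2(\alpha-c)^2 .$$
The power series of $\cosh\sqrt z$ shows that it is convex on $[0,\infty)$. Hence
$$
\cosh(\beta\|y+D\|)\le\cosh\alpha\cosh c+w\sinh\alpha\sinh c\le(e^c-c)\cosh\alpha+wc\sinh\alpha ,
$$
where the second step uses $w\sinh\alpha\le\cosh\alpha$ and $\sinh c\ge c$.

Take $y=D_1+\dots+D_{\tau-1}$ and $D=D_\tau$. The last term is linear in $D_\tau$, so its conditional mean is zero. Also $e^c-c\le e^{c^2}$, and Jensen's inequality gives $\mathbb E_{\tau-1}e^{c^2}\le e^{\beta^2b^2}=e^{L/t}$. By induction, $\mathbb E\cosh(\beta\|\sum_{\tau\le t} D_\tau\|)\le e^L$. Markov's inequality bounds the probability by $e^L/\cosh(2L)\le2e^{-L}$. ∎

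*Proof of Theorem 1.*

**Step 1: change of coordinates.** Outside a null set of contexts, which we discard, $f(s,a)$ lies in the range of $\Sigma_a$. Since its norm is at most $1$,
$$f(s,a)f(s,a)^T\preceq\Sigma_a/\gamma\preceq\Sigma/\gamma .$$
All features lie in the range of $\Sigma$, and hence so does $\hat\mu_t$. Projecting $\mu^*$ onto this range changes no reward and does not increase its norm. We may therefore work inside the range, where $\Sigma\succeq\kappa I$. The vectors $x(s,a)=\Sigma^{-1/2}f(s,a)$ satisfy
$$
\|x(s,a)\|^2\le1/\gamma,\qquad \sum_a\mathbb E[x(S,a)x(S,a)^T]=I. \tag{2}
$$
Write $x_\tau=x(S_\tau,A_\tau)$.

**Step 2: the good event.** Let $m=\lfloor t/2\rfloor\ge t/3$ and $L=\log(8K/\delta)$. On $\Theta$, the function $j(\cdot,\mu^*,s)$ is bounded in absolute value by $1+\lambda\rho^2\le3/\lambda_p$ and is Lipschitz with constant $\ell=\frac12+2\lambda\rho$. By comparing volumes, $\Theta$ has an $\epsilon/(2\ell)$-net $\mathcal N\subset\Theta$ with at most $(1+4\ell\rho/\epsilon)^p=K^p$ points.

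Let $E$ be the event that $\|t^{-1}\sum_{\tau\le t}D_\tau\|\le u$ for each of the following martingale difference sequences.

| | $D_\tau$ | $b$ | $u$ | $4b^2/u^2$ |
|---|---|---|---|---|
| (a) | $(g_\tau g_\tau^T-G)\mathbf 1_{\{\tau\le m\}}$ | $2$ | $\lambda_p/12$ | $2304/\lambda_p^2$ |
| (b) | $x_\tau x_\tau^T-\mathbb E_{\tau-1}[x_\tau x_\tau^T]$ | $2/\gamma$ | $q/4$ | $256/(q\gamma)^2$ |
| (c) | $x_\tau\xi_\tau$ | $2\sigma/\sqrt\gamma$ | $\epsilon q\sqrt\gamma/8$ | $1024\sigma^2/(\epsilon q\gamma)^2$ |
| (d) | $j(\theta,\mu^*,S_\tau)-J(\theta)$, $\theta\in\mathcal N$ | $6/\lambda_p$ | $\epsilon/2$ | $576/(\epsilon\lambda_p)^2$ |

In (a), (b) and (d) we have $\|D_\tau\|\le b$. Row (c) is trivial if $\sigma=0$. Otherwise it meets the condition of Lemma 1 because, for an independent standard normal $W$,
$$\mathbb E e^{\xi_\tau^2/(4\sigma^2)}=\mathbb E e^{W\xi_\tau/(\sqrt2\sigma)}\le\mathbb E e^{W^2/4}=\sqrt2 .$$
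By (1), the lemma applies with $L$ in (a)–(c) and with $pL$ in (d). Thus
$$P(E^c)\le6e^{-L}+2K^pe^{-pL}\le\delta ,$$
each row contributing at most $\delta/4$. In the finite variance case, Chebyshev's inequality bounds the contribution of (c) by $\sigma^2/(\gamma tu^2)\le\delta/4$ instead.

The rest of the proof is deterministic. Fix an outcome in $E$.

**Step 3: the actor explores.** For every real $z$,
$$|z|h'(z)=\frac{|z|}{2+2\cosh z}\le\frac{|z|}{4+z^2}\le\frac14 .$$
Let $m\le n\le t$ and $z_\tau=g_\tau^T\hat\theta_n$. Since $|\hat r_n|\le2$, the first-order condition $\hat\theta_n^T\nabla\hat J_n(\hat\theta_n)=0$ gives
$$
2\lambda\sum_{\tau\le n}z_\tau^2=\sum_{\tau\le n}\big[\hat r_n(S_\tau,1)-\hat r_n(S_\tau,0)\big]z_\tau h'(z_\tau)\le n\le t .
$$
By (a),
$$\sum_{\tau\le n}z_\tau^2\ge\sum_{\tau\le m}z_\tau^2\ge\Big(m-\frac t{12}\Big)\lambda_p\|\hat\theta_n\|^2\ge\frac{t\lambda_p}4\|\hat\theta_n\|^2 .$$
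Hence $\hat\theta_n\in\Theta$ for all $m\le n\le t$. The same first-order computation for $J$ gives $2\lambda\,\theta^{*T}G\theta^*\le1$, so $\theta^*\in\Theta$ too.

A policy with parameter in $\Theta$ gives each action probability at least $h(-\rho)=q$ in every context. By (2), $\mathbb E_{\tau-1}[x_\tau x_\tau^T]\succeq qI$ for $m<\tau\le t$. There are at least $t/2$ such indices, so (b) yields
$$
\frac1t\sum_{\tau\le t}x_\tau x_\tau^T\succeq\frac q4I. \tag{3}
$$

**Step 4: the critic predicts well.** Put $\Delta=\hat\mu_t-\mu^*$ and $v=\Sigma^{1/2}\Delta$, so that $f(s,a)^T\Delta=x(s,a)^Tv$. Multiplying the ridge equation $B_t\hat\mu_t=\sum_\tau f_\tau R_\tau$ by $\Delta^T$ gives
$$
\sum_{\tau\le t}(x_\tau^Tv)^2=v^T\sum_{\tau\le t}x_\tau\xi_\tau-\zeta\,\Delta^T\hat\mu_t . \tag{4}
$$
Suppose that $\|v\|>\epsilon\sqrt\gamma$. Then
$$-\Delta^T\hat\mu_t\le\|\Delta\|-\|\Delta\|^2\le\min\{1,\|v\|/\sqrt\kappa\}\le\omega\|v\|/\sqrt\gamma .$$
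Divide (4) by $t\|v\|$ and use (3), (c) and (1) to get
$$
\frac q4\|v\|\le\frac{\epsilon q\sqrt\gamma}8+\frac{\omega\zeta}{t\sqrt\gamma}\le\frac q4\,\epsilon\sqrt\gamma ,
$$
a contradiction. So $\|v\|\le\epsilon\sqrt\gamma$, and (2) gives $|f(s,a)^T\Delta|\le\epsilon$ for all $s$ and $a$. The true mean rewards lie in $[-1,1]$, so clipping does not increase this error.

**Step 5: comparing the objectives.** By Step 4, $\hat J_t(\theta)$ is within $\epsilon$ of $t^{-1}\sum_\tau j(\theta,\mu^*,S_\tau)$. By (d) and the Lipschitz bound, this average is within $\epsilon/2+2\ell\cdot\epsilon/(2\ell)=3\epsilon/2$ of $J(\theta)$ throughout $\Theta$. Since $\theta^*$ and $\hat\theta_t$ lie in $\Theta$,
$$
J(\theta^*)\le\hat J_t(\theta^*)+\tfrac52\epsilon\le\hat J_t(\hat\theta_t)+\tfrac52\epsilon\le J(\hat\theta_t)+5\epsilon . \qquad ∎
$$

## B Proof of Corollary 1

Since $\omega\le1/\epsilon$, the maximum in (1) is at most $c_0/\epsilon^2$ for a constant $c_0$ depending on the problem. Apply Theorem 1 at time $t$ with failure probability $t^{-2}$ and $\epsilon=c\sqrt{(\log t)/t}$, where $c^2=3\cdot2304\,c_0$. For large $t$ the logarithm in (1) is at most $3\log t$, so (1) holds.

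By the Borel–Cantelli lemma, almost surely $J(\theta^*)-J(\hat\theta_t)\le5c\sqrt{(\log t)/t}$ for all but finitely many $t$. Summing shows that $\sup_{T\ge2}\mathrm{Reg}_J(T)/\sqrt{T\log T}$ is almost surely finite. Take $C$ to be its $(1-\delta)$-quantile. ∎

## C Proof of Theorem 2

The finite variance case of Theorem 1 gives $J(\hat\theta_t)\to J(\theta^*)$ in probability. As $J$ is continuous, tends to $-\infty$ and has a unique maximizer, $\hat\theta_t\to\theta^*$ in probability. The function $M(\cdot)$ is bounded and continuous, so $M(\hat\theta_{\tau-1})\to M$ in $L^1$, and so do its averages over $\tau\le t$. The differences $f_\tau f_\tau^T-M(\hat\theta_{\tau-1})$ are bounded martingale differences, so Lemma 1 gives $B_t/t\to M$ in probability.

We use the following central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). Suppose square integrable martingale differences $Z_\tau$ satisfy
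$$\frac1t\sum_{\tau\le t}\mathbb E_{\tau-1}[Z_\tau Z_\tau^T]\to V,\qquad \frac1t\sum_{\tau\le t}\mathbb E_{\tau-1}\big[\|Z_\tau\|^2\mathbf 1_{\{\|Z_\tau\|>c\sqrt t\}}\big]\to0$$
in probability, for a constant matrix $V$ and every $c>0$. Then $t^{-1/2}\sum_{\tau\le t} Z_\tau\Rightarrow N(0,V)$.

Take $Z_\tau=(f_\tau\xi_\tau,\psi(S_\tau))$. These are martingale differences because $\mathbb E\psi(S)=\nabla J(\theta^*)=0$. Their conditional covariance is $\mathrm{diag}(\sigma^2M(\hat\theta_{\tau-1}),\Omega)$. The second condition holds because $\|Z_\tau\|$ is at most $|\xi_\tau|$ plus a constant. Hence
$$
\frac1{\sqrt t}\sum_{\tau\le t}\big(f_\tau\xi_\tau,\ \psi(S_\tau)\big)\Rightarrow N\big(0,\mathrm{diag}(\sigma^2M,\Omega)\big). \tag{5}
$$
Asymptotic normality, and with it consistency, now follows from Slutsky's lemma and the identity
$$
\sqrt t(\hat\mu_t-\mu^*)=(B_t/t)^{-1}\frac1{\sqrt t}\Big(\sum_{\tau\le t}f_\tau\xi_\tau-\zeta\mu^*\Big). \tag{6}
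$$
Finally, each residual $R_\tau-f_\tau^T\hat\mu_t$ differs from $\xi_\tau$ by at most $\|\hat\mu_t-\mu^*\|$. The law of large numbers then gives $\hat\sigma_t^2\to\sigma^2$ in probability. ∎

## D Proof of Theorem 3

Consistency was shown in Section C. With probability tending to one, $\|\hat\mu_t\|\le2$. In that case nothing is clipped, and $\sum_\tau j_\theta(\hat\theta_t,\hat\mu_t,S_\tau)=0$. Integrating the derivative along the segment from $(\theta^*,\mu^*)$ to $(\hat\theta_t,\hat\mu_t)$ gives
$$
0=\frac1{\sqrt t}\sum_{\tau\le t}\psi(S_\tau)+H_t\sqrt t(\hat\theta_t-\theta^*)+C_t\sqrt t(\hat\mu_t-\mu^*),
$$
where $H_t$ and $C_t$ are the averages of $j_{\theta\theta}$ and $j_{\theta\mu}$ over the segment and over $S_1,\dots,S_t$.

By Assumption 3, these second derivatives are bounded and Lipschitz near $(\theta^*,\mu^*)$, uniformly in $s$. Consistency and the law of large numbers at that one point give $H_t\to J_{\theta\theta}$ and $C_t\to J_{\theta\mu}$ in probability. By (5) and (6), the sum of the first and third terms converges in distribution to $N(0,V^*)$. Solving for $\sqrt t(\hat\theta_t-\theta^*)$ completes the proof. ∎

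## E Two Examples on the Hypotheses of Theorem 1

These examples support the comparison in Section 4. They are not used in the proofs above.

**Example 1 (Finite variance does not give an exponential tail).** Take one context, $g=1$, $f(s,a)=2a-1$ and $\mu^*=1$. Let the errors be symmetric with $P(\xi_1<-t)$ of order $t^{-3}$. Then $\sum_\tau f_\tau\xi_\tau$ has the law of $\sum_\tau\xi_\tau$. So $\hat\mu_t=(t+\sum_\tau f_\tau\xi_\tau)/(\zeta+t)$ is negative with probability at least $\frac12P(\xi_1<-t)$.

On that event $\hat\theta_t\le0$, so $J(\hat\theta_t)\le0<J(\theta^*)$. For every small fixed $\epsilon$, the failure probability is thus at least of order $t^{-3}$. A sample size of order $\log^2(1/\delta)$ would force it to be at most $e^{-c\sqrt t}$.

**Example 2 (The threshold for $\epsilon$ cannot be independent of both $\zeta$ and $\kappa$).** Take five equally likely contexts, no noise, $\lambda=10^{-3}$ and a parameter $\eta\downarrow0$. Let
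$$g(1)=g(5)=(1,0),\qquad g(2)=g(4)=(0,1),\qquad g(3)=(\tfrac12,\tfrac12).$$
With $e_1,\dots,e_6$ the standard basis, let $f(s,0)=0$ and $f(s,1)=e_s$ for $s\le4$, and let
$$
f(5,0)=\tfrac12e_5,\qquad f(5,1)=\tfrac12e_5+4\eta e_6,\qquad \mu^*=(\tfrac14,\tfrac14,-\tfrac12,\eta,0,\tfrac12).
$$
Then $\lambda_p=2/5$, $\gamma=1/20$ and $q$ do not depend on $\eta$. We have $J(\theta)=J_0(\theta)+\frac\eta5[2h(\theta_1)+h(\theta_2)]$, where
$$
J_0(\theta)=\tfrac1{20}\big[h(\theta_1)+h(\theta_2)-2h(\tfrac{\theta_1+\theta_2}2)\big]-\lambda\theta^TG\theta .
$$
The function $J_0$ is symmetric in its two coordinates, nonpositive when $\theta_1=\theta_2$, and positive at $(0,-2)\in\Theta$.

Let $\zeta=1/\eta$ and $t=\lceil\eta^{-5/2}\rceil$. Step 3 uses only (a) and (b), so its conclusions hold with probability tending to one. By (3), each pair $(s,1)$ with $s\le4$ then occurs at least $qt/20$ times, and its reward is estimated to within $O(\zeta/t)=o(\eta)$. Comparing the ridge criterion in coordinates 5 and 6 with its value at zero gives $\zeta\hat\mu_{t,6}^2\le4\eta^2t$. The estimated treatment effect $4\eta\hat\mu_{t,6}$ in context 5 is therefore $o(\eta)$. The context frequencies are $\frac15+o_P(\eta)$. Hence, uniformly on $\Theta$,
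$$
\hat J_t(\theta)=\text{constant}+J_0(\theta)+\tfrac\eta5h(\theta_2)+o_P(\eta).
$$

With probability tending to one, $\hat\theta_t$ thus lies in the compact set $\{\theta\in\Theta:J_0(\theta)\ge\frac12J_0(0,-2)\}$. On this set $|h(\theta_2)-h(\theta_1)|\ge c$ for some fixed $c>0$. Let $\theta'$ be $\hat\theta_t$ with its coordinates exchanged. The inequality $\hat J_t(\hat\theta_t)\ge\hat J_t(\theta')$ forces $h(\hat\theta_{t,2})-h(\hat\theta_{t,1})\ge c$, and so
$$J(\theta^*)-J(\hat\theta_t)\ge J(\theta')-J(\hat\theta_t)\ge c\eta/5 .$$

For $\epsilon=c\eta/30$, the gap exceeds $5\epsilon$ with probability tending to one. Yet the maximum in (1) without $\omega$ is $O(\eta^{-2})$, which $t$ exceeds by more than any polylogarithmic factor.
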